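# Polynomial convergence of conditional independence samplers for multidimensional diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jones, Roberts and Rosenthal proved that a standard sampler for discretely observed scalar diffusions, based on Brownian bridge proposals, is uniformly ergodic. We find what replaces this result in higher dimensions. We assume a unit diffusion coefficient, a Gaussian prior, and a drift which is a linear combination of bounded vector fields with bounded derivatives. If one of the fields is not a gradient then, from almost every starting point, the total variation distance after $n$ iterations lies between two negative powers of $n$. If in addition there is a single missing segment, or the fields have a common zero (possibly at infinity), then the distance is $n^{-\kappa+o(1)}$, where $\kappa$ solves a variational problem over closed loops. In these cases, whatever the number of observations, $\kappa$ is determined to within a sharp factor of two by the distance from the drift to the gradient fields. In the common-zero case the corresponding Gibbs sampler is geometrically ergodic.

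*Keywords:* Markov chain Monte Carlo; conditional independence sampler; diffusion bridge; polynomial ergodicity; lower bound

2020 Mathematics Subject Classification: Primary 60J22; Secondary 60J60, 60F10, 65C40

## 1. Introduction

Bayesian inference for a discretely observed diffusion is commonly carried out by Markov chain Monte Carlo, with the unobserved parts of the path treated as missing data (see, e.g. [8] and [17]). The drift parameters can often be drawn from their full conditional distribution, while the path is updated by an independence sampler. The result is a *conditional independence sampler* (CIS) in the sense of Jones, Roberts and Rosenthal [11], who proved that it is uniformly ergodic for scalar diffusions. We shall show that the restriction to one dimension is essential, and identify the rate of convergence beyond it.

Consider the diffusion in $\mathbb R^d$ given by
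$$
\mathrm d\xi_t=\alpha_\theta(\xi_t)\,\mathrm dt+\mathrm dB_t,\qquad \alpha_\theta=\sum_{k=1}^m\theta_kp_k=p\,\theta,
$$
where the vector fields $p_k$ are the columns of a known $d\times m$ matrix function $p$. The prior is $\theta\sim\mathrm N(0,\Sigma)$, with $\Sigma$ positive definite. We observe $\xi_{t_j}=y_j$ at times $0=t_0<\dots<t_N=T$. Put $\Delta_j=t_j-t_{j-1}$ and $\Delta=\max_j\Delta_j$, and let $x=(x_1,\dots,x_N)$ denote the missing segments.

**Algorithm 1.** (*One iteration of the CIS* [11, Section 5.1], [17].)

1. Draw $\theta$ from its Gaussian conditional distribution given $x$.
2. For $j=1,\dots,N$, propose to replace $x_j$ by a Brownian bridge from $y_{j-1}$ to $y_j$, and accept with the Metropolis–Hastings probability.

We use three conditions.

- **(A1)** The function $p$ is $C^1$, and $p$ and its first derivatives are bounded.
- **(A2)** At least one of the fields $p_k$ is not a gradient.
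- **(A3)** We have $\inf_y\|p(y)\|=0$.

Condition (A1) is the hypothesis of [11, Theorems 10 and 11]. If (A2) fails, as it must when $d=1$, then Itô's formula removes the stochastic integral from the likelihood, and the proof of uniform ergodicity in [11] carries over. Condition (A3) holds if the fields have a common zero or vanish at infinity, and so covers compactly supported bases.

Under (A1) and (A2), we prove that the distance to stationarity from almost every starting point lies between two negative powers of $n$ (Theorem 1). To describe the exponent, let
$$
\rho=\sup_{\theta\ne0}\ \inf_{u\ \mathrm{Lipschitz}}\ \operatorname*{ess\,sup}_{y\in\mathbb R^d}\frac{|\alpha_\theta(y)-\nabla u(y)|}{\big(|\alpha_\theta(y)|^2+\theta^\top\Sigma^{-1}\theta/\Delta\big)^{1/2}},\qquad \kappa_0=\frac1{\rho^2}-1. \tag{1}
$$
If $N=1$ then the distance is exactly $n^{-\kappa_0+o(1)}$. For general $N$, assuming also (A3), it is exactly $n^{-\kappa+o(1)}$, where $\kappa$ is given by (7) below and satisfies
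$$
\kappa_0/2\le\kappa\le\kappa_0
$$
(Theorem 2). Both bounds are sharp. Thus, in this setting, neither the observed values nor the number of observations can prevent slow convergence. For a simple planar vortex with $N=1$ and prior variance $\sigma^2$, the exponent is $1/(\sigma^2\Delta)$. Whenever the exact exponent is below 1, the usual estimates of posterior probabilities of bounded sets have infinite asymptotic variance (Corollary 1). The fault lies with the Metropolis–Hastings step, since under (A1) and (A3) the Gibbs sampler is geometrically ergodic (Theorem 3).

The general comparisons with the Gibbs sampler in [11], and their developments in [12] and [15], transfer geometric ergodicity under bounded weights or a uniform contraction condition. The closest work without such conditions is that of Gao, Roberts and Wang [9], who derive subgeometric upper bounds for two-component samplers and apply them to a discretely observed diffusion. Mixing time bounds for such samplers appear in [2], and general lower bounds based on rejection probabilities in [5]. For the ordinary independence sampler, unbounded weights rule out geometric ergodicity [13], and the tail of the weights governs the rate [1], [7], [16]. The special role of gradient drifts is familiar from exact simulation [4]. We know of no earlier determination of a subgeometric rate for Algorithm 1.

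Our proofs adapt several existing ideas. We use weak Poincaré inequalities [1], [18], together with canonical paths and energy barriers [10], [20]. Periodic paths are known to describe large fluctuations of stochastic line integrals (see, e.g. [3]), and the duality behind (1) is a version of the formula for Mañé's critical value [6]. The main new step is to identify the barrier which the sampler must cross when the segments are updated separately but interact through $\theta$.

Section 2 gives two criteria for polynomial rates and defines the kernels. In Section 3 we define and estimate the exponents, and in Section 4 we study the tails of the weights. Section 5 contains the convergence theorems, and Section 6 treats the Gibbs sampler.

**Remark 1.** Our results concern the limit $n\to\infty$ for fixed data and, like those of [11], the algorithm without time discretisation. When $N\ge2$ and (A3) fails, we obtain upper and lower polynomial bounds but do not identify the exact exponent.

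## 2. Preliminaries

The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on the model, the data, and any fixed auxiliary quantities.

### 2.1. Two criteria for polynomial rates

Let $P$ be a Markov kernel on a standard Borel space, with invariant distribution $\pi$. The distance $d_n(x)=\|P^n(x,\cdot)-\pi\|_{\mathrm{TV}}$ is nonincreasing in $n$. The capacitance of a set $S$ is
$$
\Phi(S)=\frac1{\pi(S)}\int_SP(x,S^c)\,\pi(\mathrm dx).
$$

**Lemma 1.** *Let $U\ge0$ and $H>0$. Suppose that no point belongs to infinitely many of the sets $S_1,S_2,\dots$, and that, as $\lambda\to\infty$,*
$$
\pi(S_\lambda)\ge \mathrm e^{-\lambda^2U-o(\lambda^2)},\qquad \Phi(S_\lambda)\le \mathrm e^{-\lambda^2H+o(\lambda^2)}.
$$
*Then $d_n(x)\ge n^{-U/H-o(1)}$ for $\pi$-almost every $x$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and put $n_\lambda=\lfloor\exp((1-\varepsilon)\lambda^2H)\rfloor$. For $x\notin S_\lambda$, let $v_\lambda(x)$ be the probability that the chain started at $x$ visits $S_\lambda$ by time $n_\lambda$. Set $v_\lambda=0$ on $S_\lambda$.

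In stationarity, a step enters $S_\lambda$ with the same probability as it leaves, so $\pi(v_\lambda)\le n_\lambda\pi(S_\lambda)\Phi(S_\lambda)$. Hence $\sum_\lambda v_\lambda/\pi(S_\lambda)$ is integrable. For almost every $x$ and all large $\lambda$, we therefore have $x\notin S_\lambda$ and $v_\lambda(x)\le\pi(S_\lambda)/2$. It follows that $d_n(x)\ge\pi(S_\lambda)/2$ for $n\le n_\lambda$.

The least $\lambda$ with $n_\lambda\ge n$ satisfies $\lambda^2\sim\log n/((1-\varepsilon)H)$. Now let $\varepsilon\downarrow0$ along a sequence. ∎

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and let $\mathcal E(f)=(f,f-Pf)$. The next lemma is a variant of standard arguments in [1] and [18].

**Lemma 2.** *Let $P$ be reversible and positive on $L^2(\pi)$, and let $\mu$ be a probability measure with bounded density $\psi=\mathrm d\mu/\mathrm d\pi$. Suppose that $P(x,\cdot)\ge\delta\psi(x)\mu(\cdot)$ for all $x$ and some $\delta>0$. Suppose also that, for some $a>0$,*
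$$
\|f-\mu(f)\|^2\le C\big(s\,\mathcal E(f)+s^{-a}\big)\qquad\text{whenever } |f|\le1,\ s\ge1. \tag{2}
$$
*Then $d_n(x)\le n^{-a+o(1)}$ for $\pi$-almost every $x$.*

*Proof.* Decrease $\delta$ so that $\delta\|\psi\|^2\le\frac12$, and let $\bar P(x,\cdot)=P(x,\cdot)-\delta\psi(x)\mu(\cdot)$. This sub-Markov kernel is self-adjoint, with spectrum in $[-\frac12,1]$. Consequently,
$$
\|f\|^2-\|\bar Pf\|^2\ge\tfrac12(f,f-\bar Pf)=\tfrac12\big(\mathcal E(f)+\delta\mu(f)^2\big).
$$
Positivity of $P$ also gives $\|f\|^2-\|Pf\|^2\ge\mathcal E(f)$.

Let $v_n$ be either $\|\bar P^n1\|^2$, or $\|P^nf\|^2$ with $|f|\le1$ and $\pi(f)=0$. In both cases (2) yields
$$
v_n\le C\big(s(v_n-v_{n+1})+s^{-a}\big),\qquad s\ge1,
$$
where $C\ge1$ does not depend on $f$. Taking $s=(2C/v_n)^{1/a}$ gives $v_n-v_{n+1}\ge cv_n^{1+1/a}$, and so $v_n\le Cn^{-a}$. Thus $\pi(\bar P^{2n}1)=\|\bar P^n1\|^2\le Cn^{-a}$ and, uniformly over sets $A$,
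$$
|\mu P^{2n}(A)-\pi(A)|=\big|\big(P^n(\psi-1),\,P^n(\mathbf 1_A-\pi(A))\big)\big|\le Cn^{-a}.
$$

Next, note that
$$
P^{2n}(x,\cdot)=\bar P^{2n}(x,\cdot)+\sum_{t=1}^{2n}\delta\bar P^{t-1}\psi(x)\,\mu P^{2n-t}(\cdot).
$$
Applying a further $2n$ steps gives $d_{4n}(x)\le\bar P^{2n}1(x)+\|\mu P^{2n}-\pi\|_{\mathrm{TV}}$. Hence $\pi(d_n)\le Cn^{-a}$. For each $a'<a$, the sum $\sum_l2^{la'}d_{2^l}(x)$ is therefore finite almost everywhere, and monotonicity of $d_n$ completes the proof. ∎

### 2.2. The posterior distribution

We assume (A1) from now on. Replacing $p$ by $p\Sigma^{1/2}$ and $\theta$ by $\Sigma^{-1/2}\theta$ changes neither the algorithm, nor our conditions, nor (1). We therefore take $\Sigma=\mathrm{Id}$, and write $b=\sup_y\|p(y)\|$, using the operator norm.

Let $\mathbb W_j$ be the law of the Brownian bridge from $y_{j-1}$ to $y_j$ on $[0,\Delta_j]$. For $J\subseteq[N]=\{1,\dots,N\}$, let $\mathbb W_J=\bigotimes_{j\in J}\mathbb W_j$, and put $\mathbb W=\mathbb W_{[N]}$. Define
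$$
M_j=\int_0^{\Delta_j}p(x_j(t))^\top\,\mathrm dx_j(t),\qquad Q_j=\int_0^{\Delta_j}(p^\top p)(x_j(t))\,\mathrm dt,
$$
where we fix a Borel version of the Itô integral. Note that $\|Q_j\|\le b^2\Delta_j$. Set
$$
g_j(\theta)=\theta^\top M_j-\tfrac12\theta^\top Q_j\theta,\qquad \ell_J(\theta)=-\tfrac12|\theta|^2+\sum_{j\in J}g_j(\theta). \tag{3}
$$
By Girsanov's formula (see [14] and [17]), the posterior is
$$
\pi(\mathrm d\theta,\mathrm dx)=Z^{-1}\mathrm e^{\ell_{[N]}(\theta)}\,\mathrm d\theta\,\mathbb W(\mathrm dx).
$$
Given $\theta$, the segments are independent, and $x_j$ has law $\mathrm e^{g_j(\theta)}\mathbb W_j/Z_j(\theta)$, where $Z_j(\theta)=\int \mathrm e^{g_j(\theta)}\,\mathrm d\mathbb W_j$. Finiteness of these normalising constants will follow from Lemma 6.

Write $M_J=\sum_{j\in J}M_j$ and $Q_J=\sum_{j\in J}Q_j$. Given $x$, the parameter is Gaussian with covariance $V=(\mathrm{Id}+Q_{[N]})^{-1}$ and mean $VM_{[N]}$.

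### 2.3. The embedded $X$-chain

Let $P_{\mathrm{CIS}}$ be the kernel of Algorithm 1. As in [11, Section 2.4], the successive values of $x$ form a Markov chain. Denote its kernel by $P^X$, its invariant distribution by $\pi_X$, and its distance to stationarity by $d_n^X$. The $n$th state of the full chain is generated from the $(n-1)$th value of $x$ by a kernel which maps $\pi_X$ to $\pi$. Hence
$$
d^X_n(x)\le\|P^n_{\mathrm{CIS}}((\theta,x),\cdot)-\pi\|_{\mathrm{TV}}\le d^X_{n-1}(x). \tag{4}
$$

For fixed $\theta$, let $P_{\theta,j}$ be the update of the $j$th segment. Independence samplers are positive operators, because the kernel $w\wedge w'=\int_0^\infty\mathbf 1_{\{w>t\}}\mathbf 1_{\{w'>t\}}\,\mathrm dt$ is positive semidefinite. The $P_{\theta,j}$ act on separate coordinates of a product measure, so they commute. Thus $0\le\prod_jP_{\theta,j}\le P_{\theta,i}$ as operators, for each $i$.

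Averaging over $\theta$ shows that $P^X$ is reversible and positive, and that its Dirichlet form satisfies
$$
\mathcal E(f)\ge\frac12\iint\big(f(x)-f(x')\big)^2e_i(x,x_i')\,\mathbb W(\mathrm dx)\,\mathbb W_i(\mathrm dx_i'),\qquad i\in[N]. \tag{5}
$$
Here $x'$ is $x$ with its $i$th segment replaced by $x_i'$, and
$$
e_i(x,x_i')=Z^{-1}\int\exp\big[\ell_{[N]\setminus\{i\}}(\theta)+g_i(\theta)\wedge g_i'(\theta)\big]\,\mathrm d\theta,
$$
with $g_i'$ computed from $x_i'$. In words, $e_i$ is the stationary density of being at $x$, proposing $x_i'$, and accepting it.

## 3. The exponents

In this section, which is deterministic, we define the exponents and relate them to (1). We assume (A2) throughout.

### 3.1. Barriers and loops

Let $J$ be nonempty. Formula (3) makes sense for any vectors $M_j$ and positive semidefinite matrices $Q_j$, $j\in J$. Define
$$
L_J=\max_\theta\ell_J(\theta),\qquad H_{J,i}=L_J-\max_\theta\big[\ell_J(\theta)\wedge\ell_{J\setminus\{i\}}(\theta)\big],\qquad H_J=\min_{i\in J}H_{J,i}.
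$$
These are continuous functions of $(M_j,Q_j)_{j\in J}$, and they are multiplied by $t^2$ when every $M_j$ is multiplied by $t$. Moreover, $0\le H_J\le L_J$, and $H_J=L_J$ when $J$ is a singleton. We shall see that $\mathrm e^{L_J}$ is roughly the marginal weight of the segments in $J$, and that $\mathrm e^{H_J}$ is roughly the time for which they all remain stuck.

A *loop* is a Lipschitz curve $\gamma\colon[0,\tau]\to\mathbb R^d$ with $\gamma(0)=\gamma(\tau)$, for some $\tau>0$. Write $\langle\cdot\rangle$ for a time average over $[0,\tau]$. To a family of loops $\gamma=(\gamma_j)_{j\in J}$ we attach
$$
M_j(\gamma)=\Delta_j\langle p(\gamma_j)^\top\dot\gamma_j\rangle,\qquad Q_j(\gamma)=\Delta_j\langle(p^\top p)(\gamma_j)\rangle,\qquad I_j(\gamma)=\tfrac12\Delta_j\langle|\dot\gamma_j|^2\rangle.
$$
These determine $L_J(\gamma)$ and $H_J(\gamma)$. Put $I_J=\sum_{j\in J}I_j$ and $U_J=I_J-L_J$.

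For loops, the Cauchy–Schwarz inequality gives $(\theta^\top M_J)^2\le2I_J\,\theta^\top Q_J\theta$ and $|M_j|^2\le2b^2TI_j$. Since $\theta^\top Q_J\theta\le b^2T|\theta|^2$, it follows that, for every $\beta>0$,
$$
\max_\theta\Big[\sum_{j\in J}g_j(\theta)-\tfrac12\beta|\theta|^2\Big]\le\frac{I_J}{1+\beta/(b^2T)}. \tag{6}
$$
In particular, $U_J\ge0$. Our exponents are
$$
\kappa_J=\inf\Big\{\frac{U_J(\gamma)}{H_J(\gamma)}:H_J(\gamma)>0\Big\},\qquad \kappa=\min_{\emptyset\ne J\subseteq[N]}\kappa_J. \tag{7}
$$
They do not involve the observed values.

Each $\kappa_J$ is finite. Indeed, (A2) provides a loop around which some $p_k$ has nonzero circulation. Use this loop for every $j\in J$. Then $L_J>0$, and the functions $g_j$ are positive multiples of one another. They are therefore all positive at the unique maximiser of $\ell_J$, which implies that $H_J>0$.

### 3.2. Distance from the gradient fields

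**Proposition 1.** *The quantity $\rho$ in (1) lies in $(0,1)$. If $\Delta_j=\Delta$ then $\kappa_{\{j\}}=\kappa_0$.*

*Proof.* Let $\nu_\theta=(|\alpha_\theta|^2+|\theta|^2/\Delta)^{1/2}$. For $J=\{j\}$ we have $1+\kappa_J=\inf_\gamma I_J/L_J$. Maximising $\ell_J$ along rays gives
$$
\frac{L_J}{I_J}=\sup_{\theta\ne0}\frac{\langle\alpha_\theta(\gamma)\cdot\dot\gamma\rangle^2}{\langle\nu_\theta(\gamma)^2\rangle\langle|\dot\gamma|^2\rangle}.
$$
The denominator is at least $\langle\nu_\theta(\gamma)|\dot\gamma|\rangle^2$, with equality when the loop is traversed at speed $\nu_\theta(\gamma)$. Hence
$$
(1+\kappa_J)^{-1/2}=\sup_{\theta\neq0}r_\theta,\qquad r_\theta=\sup_\gamma\frac{\oint\alpha_\theta\cdot\mathrm d\gamma}{\oint\nu_\theta\,|\mathrm d\gamma|}.
$$
It remains to identify $r_\theta$ with the infimum in (1).

Suppose that $u$ is Lipschitz and $|\alpha_\theta-\nabla u|\le r\nu_\theta$ almost everywhere. Mollify this inequality, integrate around a loop, and remove the mollification. The gradient contributes nothing, so $r_\theta\le r$.

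Conversely, let $u(y)$ be the supremum of $\int(\alpha_\theta\cdot\mathrm d\omega-r_\theta\nu_\theta|\mathrm d\omega|)$ over Lipschitz paths $\omega$ from $0$ to $y$. Closing such a path with a straight line shows that $u(y)<\infty$. Extending it by a straight line gives, for each unit vector $e$ and $h>0$,
$$
u(y+he)\ge u(y)+\int_0^h(\alpha_\theta\cdot e-r_\theta\nu_\theta)(y+te)\,\mathrm dt.
$$
So $u$ is Lipschitz, and $|\alpha_\theta-\nabla u|\le r_\theta\nu_\theta$ wherever $u$ is differentiable.

Finally, $\rho>0$ by (A2), and the choice $u=0$ gives $\rho^2\le b^2\Delta/(1+b^2\Delta)$. ∎

### 3.3. Dependence on the observation times

**Proposition 2.** *For every nonempty $J$ and every family of loops, $U_J\ge(\kappa_0\Delta/T)L_J$. Furthermore, $\kappa_0/2\le\kappa\le\kappa_0$.*

*Proof.* We may assume that $L_J>0$. Let $s=\Delta^{-1}\sum_{j\in J}\Delta_j$, and let $\hat\theta$ maximise $\ell_J$. Put $A=\hat\theta^\top Q_J\hat\theta$ and $B=|\hat\theta|^2$. Then $\hat\theta^\top M_J=A+B=2L_J$, so the Cauchy–Schwarz inequality gives
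$$
2L_J^2\le I_JA. \tag{8}
$$
Apply Proposition 1 to the single loop $\gamma_j$, multiply by $\Delta_j/\Delta$, and sum over $j\in J$. This shows that
$$
(1+\kappa_0)\Big[\sum_{j\in J}g_j(\theta)-\tfrac12s|\theta|^2\Big]\le I_J\qquad\text{for all }\theta.
$$
Maximising over multiples of $\hat\theta$ gives
$$
2(1+\kappa_0)L_J^2\le I_J(A+sB). \tag{9}
$$
If $s\le1$ then (9) implies that $U_J\ge\kappa_0L_J$. If $s>1$, adding $s-1$ times (8) to (9) gives $(\kappa_0+s)L_J\le sI_J$, that is, $U_J\ge\kappa_0L_J/s$. Since $\max(1,s)\le T/\Delta$, the first claim follows.

Next, $\sum_{j\in J}g_j(\hat\theta)=L_J+B/2\le2L_J$. Hence some $i\in J$ satisfies
$$
g_i(\hat\theta)\le\frac{2L_J\Delta_i}{s\Delta}\le\frac{2L_J}s.
$$
Evaluating the inner maximum in $H_{J,i}$ at $\hat\theta$ gives $H_J\le\max(0,g_i(\hat\theta))\le2L_J/s$. Thus $U_J\ge\kappa_0H_J/2$ when $s>1$. When $s\le1$ we have $U_J\ge\kappa_0L_J\ge\kappa_0H_J$. So $\kappa\ge\kappa_0/2$, while $\kappa\le\kappa_0$ by Proposition 1. ∎

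## 4. The tails of the weights

We now show that unusually large values of $M_j$ are governed by loops traversed at high speed.

### 4.1. Polygonal approximation

For a Lipschitz path $\omega$, write
$$
M[\omega]=\int p(\omega)^\top\dot\omega\,\mathrm dt,\qquad Q[\omega]=\int(p^\top p)(\omega)\,\mathrm dt,\qquad I[\omega]=\frac12\int|\dot\omega|^2\,\mathrm dt.
$$
Given a positive integer $\lambda$, put $K=2\lceil\lambda^{3/2}\rceil$ and $h=\Delta_j/K$. Let $x_j^\lambda$ be the piecewise linear interpolation of $x_j$ at the multiples of $h$. Under $\mathbb W_j$, the variable $2I[x_j^\lambda]-|y_j-y_{j-1}|^2/\Delta_j$ is chi-squared with $d(K-1)$ degrees of freedom. Hence, for fixed $\eta\in(0,1)$,
$$
\int\exp\big((1-\eta)I[x_j^\lambda]\big)\,\mathrm d\mathbb W_j=\mathrm e^{o(\lambda^2)}. \tag{10}
$$

**Lemma 3.** *There are sets $G_{j,\lambda}$, with $\mathbb W_j(G_{j,\lambda}^c)\le C\exp(-c\lambda^{9/4})$, on which*
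$$
|M_j-M[x_j^\lambda]|\le C\lambda^{3/4},\qquad \|Q_j-Q[x_j^\lambda]\|\le C\lambda^{-3/8}.
$$

*Proof.* By (A1), the Itô and Stratonovich versions of $M_j$ differ by a bounded amount, so either may be used. The Stratonovich integral and $M[x_j^\lambda]$ both change sign under time reversal. On $[0,\Delta_j/2]$, the bridge and its time reversal have bounded densities with respect to Brownian motions. It therefore suffices to prove the estimates for a Brownian motion $B$ on $[0,\Delta_j/2]$.

Let $D=\sum_k\sup_{0\le t\le h}|B_{kh+t}-B_{kh}|^2$. By scaling and independence, $\mathbb E\exp(cD/h)\le C^K$ for small $c$. Hence $\Pr(D>\lambda^{3/4})\le C\exp(-c\lambda^{9/4})$.

Consider the sum $\sum_kp(B_{kh})^\top(B_{(k+1)h}-B_{kh})$. It differs from $M[B^\lambda]$ by at most $CD$. Its difference from the Itô integral is a martingale whose coordinates have quadratic variation at most $ChD$. By the exponential martingale inequality, the probability that this difference exceeds $\lambda^{3/4}$ in norm while $D\le\lambda^{3/4}$ is at most $C\exp(-c\lambda^{3/4}/h)\le C\exp(-c\lambda^{9/4})$.

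Finally, the error in $Q$ is at most $Ch(KD)^{1/2}$, which is at most $C\lambda^{-3/8}$ when $D\le\lambda^{3/4}$. ∎

### 4.2. Upper and lower tail estimates

Write $\|M\|_J^2=\sum_{j\in J}|M_j|^2$.

**Lemma 4.** *Let $F$ be a continuous function of $(M_j,Q_j)_{j\in J}$ which is positively homogeneous of degree two in $(M_j)_{j\in J}$. Suppose that, for some $\eta\in(0,1)$, we have $F(\gamma)\le(1-\eta)I_J(\gamma)$ for every family of loops. Then, for some $\varepsilon>0$,*
$$
\int\exp\big(F+\varepsilon\|M\|_J^2\big)\,\mathrm d\mathbb W_J<\infty.
$$

*Proof.* For loops, $\|M\|_J^2\le2b^2TI_J$. We can therefore choose $\varepsilon>0$ so that $F_1=F+2\varepsilon\|M\|_J^2$ satisfies $F_1(\gamma)\le(1-\eta/2)I_J(\gamma)$. Let $A_\lambda=\{\lambda-1\le\|M\|_J<\lambda\}$. It suffices to prove that
$$
\int_{A_\lambda}\mathrm e^{F_1}\,\mathrm d\mathbb W_J\le \mathrm e^{o(\lambda^2)},
$$
since the required integral is then at most $\sum_\lambda\exp(-\varepsilon(\lambda-1)^2+o(\lambda^2))$.

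On $A_\lambda$ we have $F_1\le C\lambda^2$. By Lemma 3, the part of $A_\lambda$ on which some $x_j\notin G_{j,\lambda}$ makes a negligible contribution.

On the remaining part, close each polygon $x_j^\lambda$ with a straight line traversed in time $1/\lambda$. The resulting loops satisfy, uniformly,
$$
M_j(\gamma)=M_j+o(\lambda),\qquad Q_j(\gamma)=Q_j+o(1),\qquad I_j(\gamma)\le I[x_j^\lambda]+O(\lambda).
$$
Homogeneity, and uniform continuity on compact sets, now give
$$
F_1\le F_1(\gamma)+o(\lambda^2)\le(1-\eta/2)\sum_{j\in J}I[x_j^\lambda]+o(\lambda^2).
$$
The result follows from (10). ∎

**Lemma 5.** *For any loop $\gamma_j$ there are sets $S_{j,\lambda}$ with*
$$
\mathbb W_j(S_{j,\lambda})\ge\exp\big(-\lambda^2I_j(\gamma)-o(\lambda^2)\big),
$$
*on which $M_j/\lambda\to M_j(\gamma)$ and $Q_j\to Q_j(\gamma)$ uniformly as $\lambda\to\infty$.*

*Proof.* Let $\tau$ be the period of $\gamma_j$, and let $\lambda$ be large. Construct a path $\omega$ on $[0,\Delta_j]$ in three stages. First move linearly from $y_{j-1}$ to $\gamma_j(0)$ in time $1/\lambda$. Then perform $\lfloor(\lambda\Delta_j-2)/\tau\rfloor$ laps of $t\mapsto\gamma_j(\lambda t)$. Finally move linearly to $y_j$ in the remaining time, which is of order $1/\lambda$. This path is $C\lambda$-Lipschitz, and
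$$
M[\omega]=\lambda M_j(\gamma)+O(1),\qquad Q[\omega]=Q_j(\gamma)+O(1/\lambda),\qquad I[\omega]=\lambda^2I_j(\gamma)+O(\lambda).
$$
Its interpolation satisfies $I[\omega^\lambda]\le I[\omega]$ by Jensen's inequality. Comparing the two paths on each grid interval gives $M[\omega^\lambda]=M[\omega]+O(\lambda^2h)$ and $Q[\omega^\lambda]=Q[\omega]+O(\lambda h)$.

Let $O_\lambda$ be the event that $|x_j(kh)-\omega(kh)|\le h$ for every $k$. On this event, $x_j^\lambda-\omega^\lambda$ is 2-Lipschitz and bounded by $h$. Passing from $\omega^\lambda$ to $x_j^\lambda$ therefore changes $M$, $Q$ and $I$ by $O(1)$, $O(h)$ and $O(\lambda)$, respectively.

The interior grid values have joint density $c(2\pi h)^{-dK/2}\exp(-I[x_j^\lambda])$. Hence
$$
\mathbb W_j(O_\lambda)\ge\exp\big(-\lambda^2I_j(\gamma)-O(\lambda^{3/2}\log\lambda)\big).
$$
By Lemma 3, we may take $S_{j,\lambda}=O_\lambda\cap G_{j,\lambda}$. ∎

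### 4.3. Integrating over the parameter

**Lemma 6.** *Let $0<\eta\le\frac18$.*

(i) *We have $Z_j(\theta)\le C_\eta \mathrm e^{\eta|\theta|^2}$.*

(ii) *Under (A3), there is a set $R_j$ with $\mathbb W_j(R_j)>0$ on which $M_j$ is bounded and $g_j(\theta)\ge-\eta|\theta|^2-C_\eta$ for all $\theta$. In particular, $Z_j(\theta)\ge c_\eta \mathrm e^{-\eta|\theta|^2}$.*

(iii) *Let $\varphi$ be either $\ell_J$ or $\ell_J\wedge\ell_{J\setminus\{i\}}$, and let $\varphi^*=\max\varphi$. Then, uniformly in $x$,*
$$
c_\eta \mathrm e^{\varphi^*-3N\eta\|M\|_J^2}\le\int \mathrm e^{\varphi(\theta)-\eta|\theta|^2}\mathrm d\theta\le\int \mathrm e^{\varphi(\theta)+\eta|\theta|^2}\mathrm d\theta\le C\mathrm e^{\varphi^*+2N\eta\|M\|_J^2}.
$$

*Proof.* (i) By (6), Lemma 4 applies to $F=\max_\theta[g_j(\theta)-\eta|\theta|^2]$. Now integrate the inequality $\mathrm e^{g_j(\theta)}\le \mathrm e^{\eta|\theta|^2}\mathrm e^F$.

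(ii) A path which spends nearly all of its time at a point where $\|p\|$ is small has $\|Q_j\|<\eta$. Since $Q_j$ is continuous in the uniform norm, and the bridge has full support, this event has positive probability. Let $R_j$ be its intersection with $\{|M_j|\le C\}$, for large $C$. On $R_j$ we have $g_j(\theta)\ge-C|\theta|-\eta|\theta|^2/2$, which suffices.

(iii) The function $\varphi+\frac12|\theta|^2$ is concave. If $\theta^*$ maximises $\varphi$, it follows that $\varphi(\theta)\le\varphi^*-\frac12|\theta-\theta^*|^2$. Setting $\theta=0$ gives
$$
|\theta^*|^2\le2\varphi^*\le2L_J\le N\|M\|_J^2.
$$
The upper bound now follows from $|\theta|^2\le2|\theta^*|^2+2|\theta-\theta^*|^2$. For the lower bound, integrate over the unit ball about $\theta^*$, on which $\varphi\ge\varphi^*-C(1+\|M\|_J)$. ∎

The posterior density of $x_J=(x_j)_{j\in J}$ with respect to $\mathbb W_J$ is
$$
w_J=Z^{-1}\int \mathrm e^{\ell_J(\theta)}\prod_{j\notin J}Z_j(\theta)\,\mathrm d\theta.
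$$
By Lemma 6, for every $\varepsilon>0$,
$$
w_J\le C_\varepsilon\exp\big(L_J+\varepsilon\|M\|_J^2\big). \tag{11}
$$
If $J=[N]$, or if (A3) holds, then also
$$
w_J\ge c_\varepsilon\exp\big(L_J-\varepsilon\|M\|_J^2\big). \tag{12}
$$

## 5. Convergence rates of the CIS

We assume (A1) and (A2) throughout this section.

### 5.1. A lower bound

**Proposition 3.** *Let $J$ be nonempty, and suppose that $J=[N]$ or that (A3) holds. Then $d_n^X(x)\ge n^{-\kappa_J-o(1)}$ for $\pi_X$-almost every $x$.*

*Proof.* Fix a family of loops with $H_J(\gamma)>0$. Using the sets of Lemma 5, let
$$
S_\lambda=\{x\colon x_j\in S_{j,\lambda}\text{ for all }j\in J\}.
$$
Some $M_j(\gamma)$ is nonzero, so no $x$ belongs to infinitely many $S_\lambda$. Uniformly on $S_\lambda$, we have
$$
L_J=\lambda^2L_J(\gamma)+o(\lambda^2),\qquad H_J=\lambda^2H_J(\gamma)+o(\lambda^2),\qquad \|M\|_J=O(\lambda).
$$
Since $\varepsilon$ is arbitrary in (12),
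$$
\pi_X(S_\lambda)\ge\mathbb W(S_\lambda)\,\mathrm e^{\lambda^2L_J(\gamma)-o(\lambda^2)}\ge \mathrm e^{-\lambda^2U_J(\gamma)-o(\lambda^2)}. \tag{13}
$$

To leave $S_\lambda$, the chain must accept a proposal for some $i\in J$. By Lemma 6(i),
$$
\int \mathrm e^{g_i(\theta)\wedge g_i'(\theta)}\,\mathbb W_i(\mathrm dx_i')\le \mathrm e^{g_i(\theta)}\wedge Z_i(\theta)\le C_\eta\, \mathrm e^{g_i(\theta)\wedge0+\eta|\theta|^2}.
$$
Note that $\ell_{J\setminus\{i\}}+g_i\wedge0=\ell_J\wedge\ell_{J\setminus\{i\}}$. Integrate $e_i$ first over $x_i'$, then over the segments outside $J$ using Lemma 6(i), and then over $\theta$ using Lemma 6(iii). For every $\varepsilon>0$, this gives
$$
\int_{S_\lambda}\int e_i\,\mathrm d\mathbb W_i\,\mathrm d\mathbb W\le C_\varepsilon\int_{S_\lambda}\exp\big(L_J-H_{J,i}+\varepsilon\|M\|_J^2\big)\,\mathrm d\mathbb W.
$$
Sum over $i\in J$, use $H_{J,i}\ge H_J$, and divide by the first bound in (13). We obtain
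$$
\Phi(S_\lambda)\le\exp\big(-\lambda^2H_J(\gamma)+o(\lambda^2)\big). \tag{14}
$$
Now apply Lemma 1 along a sequence of families for which $U_J/H_J\to\kappa_J$. ∎

### 5.2. An upper bound

For the opposite inequality we replace the segments one at a time, always choosing the segment with the lowest barrier.

**Proposition 4.** *Let $\tilde H_J=L_J$ for all $J$. Alternatively, if (A3) holds, let $\tilde H_J=H_J$ for all $J$. Suppose that $\tilde\kappa>0$ satisfies $U_J(\gamma)\ge\tilde\kappa\tilde H_J(\gamma)$ for every nonempty $J$ and every family of loops. Then $d_n^X(x)\le n^{-\tilde\kappa+o(1)}$ for $\pi_X$-almost every $x$.*

*Proof.* Fix $a\in(0,\tilde\kappa)$. For loops we have $L_J+\tilde\kappa\tilde H_J\le I_J$, and (6) gives $L_J\le(1-\eta_0)I_J$ for some $\eta_0>0$. A convex combination of these inequalities shows that Lemma 4 applies to $L_J+a\tilde H_J$. We can therefore fix $\varepsilon>0$ such that, for every nonempty $J$,
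$$
\int\exp\big(L_J+a\tilde H_J+(1+2a)\varepsilon\|M\|_J^2\big)\,\mathrm d\mathbb W_J<\infty. \tag{15}
$$

We next choose sets $R_j$ of positive measure on which $M_j$ is bounded. We require that, whenever $i\in J$, $x_i'\in R_i$, and $x_j\in R_j$ for all $j\notin J$,
$$
e_i(x,x_i')\ge c\exp\big(L_J-\tilde H_{J,i}-\varepsilon\|M\|_J^2\big). \tag{16}
$$
Here $\tilde H_{J,i}$ means $L_J$ in the first case and $H_{J,i}$ in the second.

In the first case, take $R_j=\{|M_j|\le C\}$. Restricting the integral defining $e_i$ to $|\theta|\le1$ gives $e_i\ge c\exp(-C\|M\|_J)$, which implies (16). In the second case, take $R_j$ from Lemma 6(ii), with $\eta$ small. The exponent in that integral is then at least
$$
\ell_J(\theta)\wedge\ell_{J\setminus\{i\}}(\theta)-N\eta|\theta|^2-C,
$$
and (16) follows from Lemma 6(iii).

Let $R=\prod_jR_j$ and $\mu=\mathbb W(\cdot\mid R)$. On $R$ the density $w_{[N]}$ is bounded below, so $\psi=\mathrm d\mu/\mathrm d\pi_X$ is bounded, and we may take $\psi=0$ off $R$. From any point of $R$, the probability of drawing $|\theta|\le1$ is bounded below. For such $\theta$, so is the probability of accepting any proposal in $R$. Hence $P^X(x,\cdot)\ge\delta\psi(x)\mu(\cdot)$ for some $\delta>0$.

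It remains to verify (2). Let $X\sim\pi_X$ and $\tilde X\sim\mu$ be independent. Let $X^J$ agree with $X$ on $J$ and with $\tilde X$ elsewhere. Let $i(J)$ be the least index attaining the minimum in $H_J$, evaluated at $X$. This index depends on $X$ only through $X_J$.

Starting from $J=[N]$ and repeatedly deleting $i(J)$ leads from $X$ to $\tilde X$ in $N$ steps. Thus, for $|f|\le1$,
$$
\|f-\mu(f)\|^2\le\mathbb E\big(f(X)-f(\tilde X)\big)^2\le N\sum_{J\ne\emptyset}\mathbb E\big(f(X^J)-f(X^{J\setminus\{i(J)\}})\big)^2. \tag{17}
$$

Fix $J$, and put $B_J=\exp(\tilde H_J+2\varepsilon\|M\|_J^2)$, a function of $X_J$. For fixed $i\in J$, the pair $(X^J,\tilde X_i)$ has density
$$
w_J(x_J)\,\frac{\mathbf 1_{R_i}(x_i')}{\mathbb W_i(R_i)}\prod_{j\notin J}\frac{\mathbf 1_{R_j}(x_j)}{\mathbb W_j(R_j)}
$$
with respect to $\mathbb W\otimes\mathbb W_i$. On the event $\{i(J)=i\}$, (11) and (16) show that this density is at most $CB_Je_i(x,x_i')$. Summing over $i$ and using (5), the contribution of $\{B_J\le s\}$ to the $J$th term of (17) is at most $Cs\,\mathcal E(f)$.

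The remaining contribution is at most
$$
4\pi_X(B_J>s)\le4s^{-a}\int B_J^a\,w_J\,\mathrm d\mathbb W_J\le Cs^{-a},
$$
by (11) and (15). This proves (2). Apply Lemma 2, and let $a\uparrow\tilde\kappa$ along a sequence. ∎

### 5.3. The main results

**Theorem 1.** *Assume (A1) and (A2). Then $0<\kappa_0<\infty$ and $\kappa_{[N]}<\infty$, and, for $\pi$-almost every starting state $z$,*
$$
n^{-\kappa_{[N]}-o(1)}\le\|P_{\mathrm{CIS}}^n(z,\cdot)-\pi\|_{\mathrm{TV}}\le n^{-\kappa_0\Delta/T+o(1)}.
$$
*If $N=1$ then both exponents equal $\kappa_0$.*

*Proof.* The claims about the exponents were proved in Section 3. For the lower bound, use Proposition 3 with $J=[N]$. For the upper bound, use Proposition 4 with $\tilde H_J=L_J$ and $\tilde\kappa=\kappa_0\Delta/T$, as permitted by Proposition 2. Both bounds transfer to $P_{\mathrm{CIS}}$ by (4). ∎

**Theorem 2.** *Assume (A1), (A2) and (A3), and let the observation times be arbitrary. Then, for $\pi$-almost every starting state $z$,*
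$$
\lim_{n\to\infty}\frac{\log\|P_{\mathrm{CIS}}^n(z,\cdot)-\pi\|_{\mathrm{TV}}}{\log n}=-\kappa,
$$
*where $\kappa$ is defined in (7) and satisfies $\kappa_0/2\le\kappa\le\kappa_0$.*

*Proof.* Use Proposition 3 with a set $J$ attaining the minimum in (7), and Proposition 4 with $\tilde H_J=H_J$ and $\tilde\kappa=\kappa$. The result then follows from (4) and Proposition 2. ∎

The slow convergence is visible in the parameter itself.

**Corollary 1.** *Assume (A1) and (A2), and either (A3) or $N=1$. Let $A\subset\mathbb R^m$ be a bounded Borel set of positive Lebesgue measure. If $(\theta_t,X_t)$ is the stationary CIS, then*
$$
\operatorname{var}\Big(\frac1n\sum_{t=1}^n\mathbf 1_A(\theta_t)\Big)\ge n^{-\kappa-o(1)}.
$$
*In particular, the asymptotic variance is infinite when $\kappa<1$.*

*Proof.* Denote the average by $\bar f_n$ and its mean by $\pi_A>0$. Take $J$, $\gamma$ and $S_\lambda$ as in the proof of Proposition 3. Fix $\varepsilon\in(0,1)$, and let $\lambda$ be least such that $\exp((1-\varepsilon)\lambda^2H_J(\gamma))\ge n$.

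Since $A$ is bounded, $\pi(A\times S_\lambda)\le \mathrm e^{O(\lambda)}\mathbb W(S_\lambda)$. This is $o(\pi_X(S_\lambda))$ by (13), because $L_J(\gamma)>0$. Together with (14), this gives
$$
\mathbb E\big[\mathbf 1_{S_\lambda}(X_0)\bar f_n\big]\le n\Phi(S_\lambda)\pi_X(S_\lambda)+\pi(A\times S_\lambda)=o(\pi_X(S_\lambda)).
$$
Thus $\mathbb E[\mathbf 1_{S_\lambda}(X_0)(\pi_A-\bar f_n)]\ge\pi_A\pi_X(S_\lambda)/2$ for large $n$. By the Cauchy–Schwarz inequality, $\operatorname{var}(\bar f_n)\ge\pi_A^2\pi_X(S_\lambda)/4$. Now use (13), let $\varepsilon\downarrow0$, and optimise over $J$ and $\gamma$. ∎

### 5.4. An example

We finish the section by computing $\kappa$ for a family of models. This will show that Theorem 2 cannot be sharpened to a statement involving $\kappa_0$ alone.

**Example 1.** Let $d=2$ and $m=1$, with prior $\mathrm N(0,\sigma^2)$, equally spaced observations, and
$$
p(y)=\mathrm e^{(1-|y|^2)/2}\,(-y^{(2)},\,y^{(1)})^\top .
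$$
Conditions (A1)–(A3) hold. The maximum of $|p|$ is 1, and it is attained on the unit circle, which is a periodic orbit of the field. With $v=\sigma^2\Delta$, we claim that
$$
\frac1{\kappa_0}=v,\qquad \frac1\kappa=v\max_{1\le k\le N}\Big[1+\frac{k-1}{k\,(1+(k-1)v)}\Big]. \tag{18}
$$

To see this, rescale so that the prior variance is 1 and the field is $\sigma p$. Let $|J|=k$ and $r=(k-1)/k$, and abbreviate $M=M_J$ and $Q=Q_J\le kv$. Let $\theta^*$ maximise
$$
\bar\ell(\theta)=-\tfrac12\theta^2+r\sum_{j\in J}g_j(\theta).
$$
Then $\sum_{j\in J}g_j(\theta^*)\ge0$. Choose $i$ for which $g_i(\theta^*)$ is at most the average of these terms. Both $\ell_J(\theta^*)$ and $\ell_{J\setminus\{i\}}(\theta^*)$ are then at least $\bar\ell(\theta^*)$, so
$$
H_J\le\frac{M^2}{2(1+Q)}-\frac{r^2M^2}{2(1+rQ)}.
$$
If $H_J>0$ then $Q>0$ and $I_J\ge M^2/(2Q)$, so that $U_J\ge M^2/(2Q(1+Q))$. Therefore
$$
\frac{H_J}{U_J}\le(1-r)Q\Big[1+\frac r{1+rQ}\Big]\le v\Big[1+\frac{r}{1+(k-1)v}\Big].
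$$
Equality holds throughout when every $\gamma_j$ is the unit circle traversed with velocity $\sigma p$. This proves (18).

For $N=1$ we have $\kappa=\kappa_0$. Letting $v\to0$ and then $N\to\infty$ gives $\kappa/\kappa_0\to\frac12$. Hence both bounds in Theorem 2 are sharp. For small $v$ and large $N$, the worst trap involves about $v^{-1/2}$ segments, so the rate cannot be found by examining the segments separately.

The effect of a diffuse prior is severe. If $\sigma=10$ and $\Delta=1$ then $\kappa\le0.01$, however many observations are taken.

## 6. Comparison with the Gibbs sampler

Let $P_{\mathrm{DUGS}}$ be the deterministic-scan Gibbs sampler, in which step 2 of Algorithm 1 is replaced by an exact draw of $x$ given $\theta$.

**Theorem 3.** *Under (A1) and (A3), $P_{\mathrm{DUGS}}$ is geometrically ergodic.*

*Proof.* Write $\mathbb E_\theta$ for expectation over one step $\theta\to x\to\theta'$ of the embedded $\theta$-chain, and put $D_j=M_j-Q_j\theta$. Since $g_j(\theta+v)-g_j(\theta)=v^\top D_j-\frac12v^\top Q_jv$, Lemma 6 gives
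$$
\mathbb E_\theta\,\mathrm e^{v^\top D_j}\le \mathrm e^{b^2T|v|^2/2}\,\frac{Z_j(\theta+v)}{Z_j(\theta)}\le C_\eta\exp\big(\tfrac12b^2T|v|^2+\eta|\theta+v|^2+\eta|\theta|^2\big).
$$
For small $t>0$, take $\eta=t^2$, and let $v$ be $\pm t(1+|\theta|)$ times a coordinate vector. Jensen's inequality then yields
$$
\mathbb E_\theta|D_j|\le Ct\,(1+|\theta|)+C_t,
$$
where $C$ does not depend on $t$.

Given $x$, the variable $\theta'$ is Gaussian with covariance $V\le\mathrm{Id}$ and mean $VQ_{[N]}\theta+V\sum_jD_j$. Since $\|VQ_{[N]}\|\le b^2T/(1+b^2T)$, a sufficiently small choice of $t$ gives
$$
\mathbb E_\theta|\theta'|\le r|\theta|+C\qquad\text{for some }r<1.
$$

For $\theta$ in any fixed ball, $\mathbb E_\theta|M_{[N]}|$ is bounded, so $|M_{[N]}|\le C$ with probability at least $\frac12$. The eigenvalues of $V$ lie in $[(1+b^2T)^{-1},1]$. Hence the density of $\theta'$ is bounded below on the unit ball, uniformly over such $\theta$.

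We thus have a geometric drift condition for $|\theta|$, and a one-step minorisation on each of its sublevel sets. By [19, Theorem 12], the distance to stationarity of the $\theta$-chain is at most $C(1+|\theta|)r_1^n$ for some $r_1<1$. The first draw of $\theta$ in $P_{\mathrm{DUGS}}$ is Gaussian, and each $x$ is drawn exactly given $\theta$, so the full chain is geometrically ergodic too. ∎

**Remark 2.** For each fixed $\theta$, the conditional weight $\mathrm e^{g_j(\theta)}/Z_j(\theta)$ has finite moments of every order. This follows from Lemma 6(i), since $kg_j(\theta)\le g_j(k\theta)+Ck^2|\theta|^2$ for $k\ge1$. Theorems 2 and 3 therefore show that the bounded-weight hypothesis of [11, Theorem 5] cannot be replaced by finiteness of all conditional moments. By Example 1, even for the algorithm which motivated that theorem, the polynomial rate can then be arbitrarily slow.
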